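# Extrapolation by Unknown Symmetries in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A known symmetry lets us predict a regression function where there are no covariates. In this paper we ask whether an unknown continuous symmetry does the same, given that the symmetry group cannot be estimated uniformly. For rigid motions of $\mathbb R^d$ we find a sharp threshold.

Suppose that the covariates fill a ball of radius $r$. We predict at the points reached from the concentric ball of radius $s<r$ by a symmetry flow of bounded length that turns through an angle at most $\rho<\pi$. If $s<r\cos(\rho/2)$, then any estimate on the ball extends to these points, without knowledge of the group, at the cost of a constant factor in the error. For Hölder functions and sub-Gaussian noise this gives the known-group minimax rate. If $s>r\cos(\rho/2)$, $d\ge4$ and the length bound is large enough, then the function is not identifiable at these points. For $d\le3$ there is no restriction on the angle.

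For every smooth action of a matrix Lie group we prove the same error bound locally, and over any bounded range if a finite list of predictions is allowed.

## 1 Introduction

In nonparametric regression, a symmetry of the regression function $f$ has two uses. The first is to reduce dimension. If $f$ is $\beta$-Hölder on a $d$-dimensional space and invariant under a group $G$ with $d^G$-dimensional orbits, then the minimax squared error is of order
$$n^{-\frac{2\beta}{2\beta+d-d^G}}.\tag{1.1}$$
The second is to extrapolate. If the covariates lie in a small set $\Omega$, the rule $f(gx)=f(x)$ carries the rate (1.1) along the orbits to places where nothing has been observed.

Christie and Aston (2024) studied the first use when $G$ is unknown and the design has full support. They also showed that the maximal symmetry group of $f$ cannot be estimated uniformly over a Hölder class. This appears to rule out the second use. Far from the data, the prediction depends entirely on which orbit we follow, and many groups may fit the data equally well.

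We show that it does not. The key idea is that symmetries which fit the data equally well must give nearly the same prediction, unless a specific topological obstruction is present. Suppose that two flows carry points $x,x'\in\Omega$ to the same distant point. Going out along one flow and back along the other is a long excursion from $x$ to $x'$. We replace this excursion by a bounded number of steps along the same two flows, all of which start and end in $\Omega$. Each step can be checked against the data, so the two predictions differ by a bounded multiple of the error in $\Omega$.

The main difficulty is to bound the number of steps uniformly, because the group generated by two flows jumps under arbitrarily small perturbations. For example, two rotations about the same axis generate a circle, but after a slight tilt they generate $SO(3)$. Such nearly degenerate pairs are exactly the ones that data cannot separate.

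**Example 1.1 (Multi-Index Models).** Let $f(x)=h(Px)$, with the function $h$, the projection $P$ and its rank all unknown. An estimate on a ball extends from any smaller concentric ball along $\ker P$. The error grows at most polynomially with the distance, and no lower bound on the variation of $h$ is needed.

**Example 1.2 (3D Rotations).** Let $f$ be invariant under an unknown connected subgroup of $SO(3)$. An estimate on a small ball extends to the entire orbit of any smaller concentric ball.

**Example 1.3 (Unknown Growth Rates).** Let $f(x+tb)=e^{tB}f(x)$, where the vector $b$ and the matrix $B$ are unknown but bounded. Our error bound also covers this kind of equivariance, where the action on the response is unknown.

### 1.1 Related Work

#### 1.1.1 Using and Estimating Symmetries

For known groups, rates of the form (1.1) are due to Tahmasebi and Jegelka (2023). The closest work to ours is Christie and Aston (2024), whose framework of an unknown subgroup of an ambient Lie group we follow. Soleymani et al. (2026) give a polynomial time method for unknown subgroups of bounded index in a finite group. All of these measure risk where the design has mass. Learning generators by minimising an invariance error is common in machine learning; see for example Santos-Escriche et al. (2025).

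#### 1.1.2 Extrapolation

Santos-Escriche et al. (2025) relate approximate equivariance to the error on transformed test data. Montasser et al. (2024) bound the worst-case risk over a given collection of transformations. Perin and Deny (2025) explain why conventional networks fail to extrapolate partially observed symmetries, and Dinh and Deny (2026) study the problem empirically. Other routes to nonparametric extrapolation use additivity (Dong and Ma, 2023), noise structure (Shen and Meinshausen, 2023) or derivative bounds (Pfister and Bühlmann, 2024).

We know of no earlier result giving the known-group rate outside the design, uniformly over unknown groups, or locating the point at which this becomes impossible.

#### 1.1.3 Mathematical Tools

The comparison of two symmetries on a window is analogous to the periodicity theorem of Fine and Wilf (1965). Lemma 6.1 is a version of the uniform Chow theorems of Nagel et al. (1985), Jean (2001) and Montanari and Morbidelli (2011). Lemma 6.3 is a relative of the exponential formula of Thompson (1986). Our preliminary estimator uses the doubling argument of Babai and Szemerédi (1984) and the penalised least squares of Barron (1991). We prove the forms that we need.

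### 1.2 Main Contributions

The italicised terms are defined in Section 2. We seek an operator $\mathrm{Ext}$, not depending on $f$ or its symmetries, such that
$$\|\mathrm{Ext}\,u-f\|_{\mathcal R(f)}\le C\,\|u-f\|_{\Omega}\qquad\text{for all }u\text{ and }f.\tag{1.2}$$
Here $\Omega$ is the *window*. The *reach* $\mathcal R(f)$ is the set to which the symmetry flows of $f$, within a compact *budget*, carry a compact *core* of $\Omega$. No smoothness is assumed in (1.2). In this paper:

1. (Sections 3.1 and 3.2) we construct $\mathrm{Ext}$ and prove (1.2) under a connectedness condition, for any smooth action of a matrix Lie group;
2. (Section 3.3) we show that every such action satisfies (1.2) for small budgets and cores, and satisfies a finite-list version for all budgets and cores;
3. (Section 4.1) for rigid motions, concentric balls of radii $s<r$ and angles at most $\rho<\pi$, we prove (1.2) when $s<r\cos(\rho/2)$. For invariant functions, $C$ is then at most polynomial in the distance travelled;
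4. (Section 4.1) for the Euclidean group itself, we show that this condition is sharp when $d\ge4$ and the distance is large, and unnecessary when $d\le3$;
5. (Section 4.2) in the positive cases for the Euclidean group, we attain the rate (1.1) on the whole reach of every non-constant Hölder function, under sub-Gaussian noise and a design density bounded below on the window. The constant does not depend on the group.

### 1.3 Other Notation

We fix $1\le p\le\infty$ and write $\|\cdot\|_A$ for the $L^p$ norm on $A$. For a matrix, $\|A\|$ is the operator norm. The group of rigid motions of $\mathbb R^d$ is $E(d)$, with Lie algebra $\mathfrak e(d)$. Constants $C$ may change from line to line.

## 2 Background

### 2.1 Symmetries and Their Reach

Let $\mathcal G\le GL_D(\mathbb R)$ be a closed subgroup with Lie algebra $\mathfrak g$. It acts smoothly on a Riemannian manifold $\mathcal X$ without boundary, and through a continuous representation $\tau$ on a finite-dimensional normed space $V$. Neither action need be faithful. For locally $L^p$ functions $f:\mathcal X\to V$, put
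$$(g\cdot f)(x)=\tau(g)f(g^{-1}x).$$
The **invariant case** is $V=\mathbb R$ with $\tau$ trivial. The maximal symmetry $G_{\max}(f)=\{g:g\cdot f=f\}$ is a closed subgroup, and we write $\mathfrak s(f)$ for its Lie algebra.

A **window** is a relatively compact open set $\Omega\subseteq\mathcal X$. A **core** is a non-empty compact set $\Omega_0\subseteq\Omega$. A **budget** is a non-empty compact set $\Xi\subseteq\mathfrak g$. The **reach** of $f$ is
$$\mathcal R(f)=\{e^\xi x:\ \xi\in\Xi\cap\mathfrak s(f),\ x\in\Omega_0\}.$$
We say that $(\Omega,\Omega_0,\Xi)$ **admits extrapolation** if some map $\mathrm{Ext}:L^p(\Omega)\to L^p(\mathcal X)$ and some $C<\infty$ satisfy (1.2).

### 2.2 The Statistical Problem

For rates we take $\mathcal G=E(d)$ in the invariant case. We observe iid pairs with $Y_i=f(X_i)+\epsilon_i$. The law $\mu$ of $X_i$ is at least $c_0>0$ times Lebesgue measure on $\Omega$, and it may vanish elsewhere. The noise is independent of $X_i$ and satisfies $\mathbb Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$.

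The function $f$ lies in $\mathcal F(L,\beta)$, the ball of radius $L$ in the Hölder space $C^\beta(\mathbb R^d)$, where $\beta>0$. For closed $G\le E(d)$, we write $d^G$ for the dimension of a principal orbit.

### 2.3 Standard Facts

Besides elementary Lie theory we use the following.

- **(F1)** A surjective homomorphism from a connected Lie group onto a simply connected one has connected kernel.
- **(F2)** The ring $\mathcal O$ of real analytic germs at a point is Noetherian and local, with maximal ideal $\mathfrak m$. By Krull's intersection theorem, every submodule $\mathcal M\subseteq\mathcal O^N$ equals $\bigcap_j(\mathcal M+\mathfrak m^j\mathcal O^N)$.
- **(F3)** Suppose that $\Lambda:(0,1]\to\mathbb R$ is first-order definable from polynomials and analytic functions restricted to compact boxes. Then $|\Lambda(r)|\le r^{-N}$ for some $N$ and all small $r$ (van den Dries, 1986).
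- **(F4)** A ball in $C^\beta(\mathbb R^\ell)$, restricted to a bounded set, has uniform $\varepsilon$-nets of log-cardinality at most $C\varepsilon^{-\ell/\beta}$ (Kolmogorov and Tikhomirov, 1959).
- **(F5)** For closed $G\le E(d)$, the orbits are closed submanifolds and the principal orbits are dense. A principal orbit $Gx$ has an invariant tubular neighbourhood $Gx\times B$, where $G$ acts trivially on the disc $B$ of dimension $d-d^G$ (the slice and principal orbit theorems; see Palais, 1961).

## 3 Extrapolation for General Actions

### 3.1 Defining the Extension

The **defect** of $\xi\in\mathfrak g$ for $u\in L^p(\Omega)$ is
$$D_u(\xi)=\sup_{|t|\le2}\|e^{t\xi}\cdot u-u\|_{\Omega\cap e^{t\xi}\Omega}.$$
We construct $\mathrm{Ext}\,u$ as follows.

1. Cover the compact set $\mathcal Y=\{e^\xi x:\xi\in\Xi,\ x\in\Omega_0\}$ by finitely many non-empty compact cells $Q\subseteq\mathcal Y$ of small fixed diameter.
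2. For each cell, let $\hat\xi_Q$ minimise $D_u$ over $\Xi_Q=\{\xi\in\Xi:e^\xi\Omega_0\cap Q\ne\emptyset\}$.
3. Put $\mathrm{Ext}\,u=e^{\hat\xi_Q}\cdot u$ on $Q$. Use the first cell where cells overlap, and the value $0$ outside $\mathcal Y$.

Each cell chooses its own flow, so no group is estimated. The cells do not depend on $u$ or on the sample size.

For a pair $w=(\xi,\eta)\in\mathfrak g^2$, put $k_w=e^{-\eta}e^\xi$. A **$w$-step** is an element $e^{t\xi}$ or $e^{t\eta}$ with time $|t|\le2$. We call $g\in\mathcal G$ an **$(m,w)$-walk on $U$** if $g=g_m\cdots g_1$ for $w$-steps $g_i$ with
$$g_i\cdots g_1U\subseteq\Omega\qquad(0\le i\le m).$$
We call $(w_0,x)$ **stable** if there are an integer $m$ and a neighbourhood $U$ of $x$ such that $k_w$ is an $(m,w)$-walk on $U$ for all $w$ near $w_0$. The stable pairs form an open set.

**Proposition 3.1.** *Suppose that $(w,x)$ is stable whenever $w\in\Xi^2$ and $x,k_wx\in\Omega_0$. Then, for small enough cells, $\mathrm{Ext}$ is well defined and satisfies (1.2).*

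### 3.2 A Topological Criterion

Let $\mathfrak k_w$ be the Lie algebra generated by $\xi$ and $\eta$, and let $\tilde K_w$ be its simply connected Lie group. This group acts on $\mathcal X$ through $\mathcal G$. We write $\exp$ for its exponential map and put $\tilde k_w=\exp(-\eta)\exp(\xi)$.

**Theorem 3.2.** *If $\tilde k_w$ is joined to the identity by a path in $\{g\in\tilde K_w:gx\in\Omega\}$, then $(w,x)$ is stable.*

The hypothesis concerns one pair of flows and is purely qualitative. The conclusion is uniform over all nearby pairs, including those that generate much larger groups.

### 3.3 Local and List Extrapolation

**Theorem 3.3.** *The following hold for every action in Section 2.1.*

*(a) For each $x_0\in\mathcal X$ there is a compact neighbourhood $\Xi$ of $0\in\mathfrak g$ with the following property. Every window $\Omega\ni x_0$ contains a compact neighbourhood $\Omega_0$ of $x_0$ such that $(\Omega,\Omega_0,\Xi)$ admits extrapolation.*

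*(b) For every window, core and budget there are finitely many maps $\mathrm{Ext}_i$ and a constant $C$ such that, for all $u$ and $f$,*
$$\Big\|\min_i|\mathrm{Ext}_i\,u-f|\Big\|_{\mathcal R(f)}\le C\|u-f\|_\Omega .$$

In (a), the budget does not shrink with the window. In (b), the length of the list does not depend on the accuracy of $u$. Both parts apply to non-proper actions such as scalings and Lorentz transformations.

## 4 Extrapolation for Rigid Motions

### 4.1 The Cosine Threshold

Suppose that $\mathcal G$ acts on $\mathbb R^d$ by rigid motions. Each $\xi\in\mathfrak g$ induces a vector field $x\mapsto A_\xi x+b_\xi$ with $A_\xi$ skew-symmetric. The norm $\|A_\xi\|$ is the largest angle through which the flow turns in unit time. Throughout this section,
$$\Omega=\{|x|<r\},\qquad\Omega_0=\{|x|\le s\},\qquad0<s<r.$$
For $\mathcal G=E(d)$ we put $\Xi(\rho,T)=\{\xi:\|A_\xi\|\le\rho,\ |b_\xi|\le T\}$.

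**Theorem 4.1.**

*(a) Suppose that $\|A_\xi\|\le\rho<\pi$ on the budget $\Xi$, and that*
$$s<r\cos(\rho/2).$$
*Then $(\Omega,\Omega_0,\Xi)$ admits extrapolation.*

*(b) If $\mathcal G=E(d)$ and $d\le3$, then $(\Omega,\Omega_0,\Xi)$ admits extrapolation for every budget and every $s<r$.*

*(c) Let $\mathcal G=E(d)$ with $d\ge4$, in the invariant case. Suppose that $\rho\ge\pi$ or $s>r\cos(\rho/2)$, and let $\Xi=\Xi(\rho,T)$ with $T$ large enough. Then every $\mathcal F(L,\beta)$ contains two smooth functions $f_+,f_-$ that agree on $\Omega$ and differ on a non-empty open subset of $\mathcal R(f_+)\cap\mathcal R(f_-)$.*

In case (c), if the design lies in $\Omega$, the minimax risk on the reach is bounded away from zero for all $n$, even without noise. With a known group there is no such obstruction.

**Theorem 4.2 (Dependence on Distance).** *Let $\mathcal G=E(d)$ in the invariant case, let $\Xi=\Xi(\rho,T)$ with $\rho<\pi$, and let $s<r\cos(\rho/2)$. Then (1.2) holds with*
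$$C=(2+T/r)^N,$$
*where $N$ depends only on $d$, $\rho$ and $s/r$.*

### 4.2 Rates Outside the Design

**Theorem 4.3.** *Consider the model of Section 2.2 with $\Xi=\Xi(\rho,T)$. Suppose either that $d\le3$, or that $\rho<\pi$ and $s<r\cos(\rho/2)$. There is an estimator $\hat f_n$, using $L,\beta,\sigma$ but no knowledge of the symmetries, such that every non-constant $f\in\mathcal F(L,\beta)$ satisfies*
$$\mathbb E\int_{\mathcal R(f)}(\hat f_n-f)^2\,dx\le C\,n^{-\frac{2\beta}{2\beta+d-d^{G}}},\qquad G=G_{\max}(f).$$
*The constant $C$ does not depend on $n$, $f$ or $G$.*

*For each closed $G$ with $d^G<d$, under uniform design on $\Omega$ and Gaussian noise, this rate cannot be improved over the $G$-invariant members of $\mathcal F(L,\beta)$, even if $G$ is known.*

The upper bound therefore holds for any test distribution with bounded density on $\mathcal R(f)$, even one whose support is disjoint from that of the design.

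## 5 Discussion

### 5.1 Approximate Symmetries

The bound (1.2) is robust to misspecification. Applying it to any comparison function $f_0$ gives
$$\|\mathrm{Ext}\,u-f\|_{\mathcal R(f_0)}\le C\|u-f\|_\Omega+(C+1)\|f-f_0\|_{\Omega\cup\mathcal R(f_0)}.$$

### 5.2 Limitations

Our results concern continuous symmetries. They guarantee accuracy on $\mathcal R(f)$, but they do not tell the user which points belong to it. The constants come from compactness and are not explicit, and we make no claim about the cost of minimising the defect. We leave open the boundary case $s=r\cos(\rho/2)$ and the best exponent in Theorem 4.2.

## 6 Proofs

### 6.1 Proofs in Section 3

**Proof of Proposition 3.1.** We claim that there are $h>0$ and $m$ such that, for every compact $Q\subseteq\mathcal Y$ of diameter at most $h$,
$$k_w\text{ is an }(m,w)\text{-walk on }e^{-\xi}Q\quad\text{for all }w=(\xi,\eta)\in\Xi_Q^2.\tag{6.1}$$
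Otherwise, take counterexamples $(Q_j,w_j)$ with $h=1/j$ and $m=j$. Along a subsequence, $w_j\to w=(\xi,\eta)$ and $Q_j$ shrinks to a point $y$. Both $x=e^{-\xi}y$ and $k_wx=e^{-\eta}y$ lie in $\Omega_0$, so $(w,x)$ is stable. Since walks can be padded with identity steps, this is a contradiction for large $j$.

Use cells of diameter at most $h$. By (6.1), $e^{-\xi}Q\subseteq\Omega$ for $\xi\in\Xi_Q$, so $e^\xi\cdot u$ is defined on $Q$.

For $p<\infty$, the quantity $\|g\cdot u-u\|_{\Omega\cap g\Omega}$ is continuous in $g$. For $p=\infty$ it is a supremum of normalised $L^p$ norms. In both cases $D_u$ is lower semicontinuous, so it attains its minimum on the compact set $\Xi_Q$.

Choose $M\ge1$ such that $\|g\cdot v\|_{gA}\le M\|v\|_A$ for all measurable $A\subseteq\Omega$ and all $g=e^{t\xi}$ with $\xi\in\Xi$ and $|t|\le2$. Put $\delta=\|u-f\|_\Omega$.

Let $Q$ meet $\mathcal R(f)$. Choose $\xi\in\Xi_Q\cap\mathfrak s(f)$ and let $\eta=\hat\xi_Q$. Since $e^{t\xi}\cdot f=f$,
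$$D_u(\eta)\le D_u(\xi)=D_{u-f}(\xi)\le(M+1)\delta.$$
Take the walk in (6.1), and write $U=e^{-\xi}Q$ and $\gamma_i=g_i\cdots g_1$. Since $\gamma_iU\subseteq\Omega\cap g_i\Omega$,
$$\|\gamma_i\cdot u-u\|_{\gamma_iU}\le M\|\gamma_{i-1}\cdot u-u\|_{\gamma_{i-1}U}+(M+1)\delta.$$
Iterating and then applying $e^\eta$ gives
$$\|e^\xi\cdot u-e^\eta\cdot u\|_Q\le mM^{m}(M+1)\delta.$$
Also $\|e^\xi\cdot u-f\|_Q=\|e^\xi\cdot(u-f)\|_Q\le M\delta$. If there are $J$ cells, then (1.2) follows with
$$C=J\big(mM^m(M+1)+M\big).\tag{6.2}$$
∎

To prove Theorem 3.2 we need coordinates on $\mathfrak k_w$ that remain usable when its dimension jumps.

For words $I$ in the letters $1,2$, define polynomial maps $Z^I:\mathfrak g^2\to\mathfrak g$ by
$$Z^1=\xi,\qquad Z^2=\eta,\qquad Z^{iI}=[Z^i,Z^I].$$
By Hilbert's basis theorem, the module that they generate over the polynomials in $w$ is generated by the words of length at most some $N_0$. Let $q$ be the number of these words. Define the linear map $Z_w:\mathbb R^q\to\mathfrak g$ by $Z_we_I=Z^I(w)$. Its image is $\mathfrak k_w$.

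By the Jacobi identity, each $[Z^I,Z^{I'}]$ lies in the module. Hence there are $q\times q$ matrices $\Gamma_w(a)$, polynomial in $w$ and linear in $a$, with
$$[Z_wa,Z_wb]=Z_w\Gamma_w(a)b,\qquad\text{and so}\qquad\mathrm{Ad}(e^{Z_wa})Z_w=Z_we^{\Gamma_w(a)}.\tag{6.3}$$
We choose them so that $\Gamma_w(e_i)e_I=e_{iI}$ for $i\in\{1,2\}$ and $|I|<N_0$. Put $m_0=2N_0q$.

**Lemma 6.1.** *For every compact $W\subseteq\mathfrak g^2$ and every $\varepsilon\in(0,1]$ there is $c>0$ with the following property. If $w\in W$ and $|a|\le c$, then $e^{Z_wa}$ is a product of $m_0$ $w$-steps with times $|t|\le\varepsilon$.*

**Proof.** By compactness it suffices to work near a fixed $w_0$. Consider the vectors
$$e^{t_1\Gamma_w(e_{i_1})}\cdots e^{t_{j-1}\Gamma_w(e_{i_{j-1}})}e_{i_j},\qquad j\le N_0,\quad i_1,\dots,i_j\in\{1,2\},\quad|t_1|,\dots,|t_{j-1}|\le\varepsilon.$$
Their span contains their mixed derivatives at $t=0$, which include every $e_I$. So we can choose $q$ of them, $v_1(w),\dots,v_q(w)$, that form a basis at $w_0$.

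By (6.3), $e^{tZ_wv_j}$ is the conjugate of $e^{t\xi}$ or $e^{t\eta}$ by a product of fewer than $N_0$ steps with times at most $\varepsilon$. Thus, for $t\in\mathbb R^q$ with $|t|\le\varepsilon$,
$$\Phi_w(t)=e^{t_1Z_wv_1}\cdots e^{t_qZ_wv_q}$$
is a product of the required kind.

Again by (6.3), $(\partial_j\Phi_w)\Phi_w^{-1}$ is $Z_w$ applied to the vector
$$e^{t_1\Gamma_w(v_1)}\cdots e^{t_{j-1}\Gamma_w(v_{j-1})}v_j.$$
Let $H(w,t)$ be the matrix with these columns. It is invertible at $(w_0,0)$, so its inverse is bounded nearby.

For small $|a|$, uniformly in $w$ near $w_0$, the equation $\dot t=H(w,t)^{-1}a$ with $t(0)=0$ therefore has a solution on $[0,1]$ with $|t|\le\varepsilon$. Along it, $\dot\Phi_w\Phi_w^{-1}=Z_wa$. Hence $\Phi_w(t(1))=e^{Z_wa}$. ∎

Now fix $w_0$, and let $\mathcal O$ be the ring of analytic germs at $w_0$. Let $\mathcal M$ be the module of matrix-valued germs $w\mapsto Z_wb(w)$ with $b\in\mathcal O^q$. By (6.3) it is closed under brackets.

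**Lemma 6.2.** *Let $F_1,\dots,F_l\in\mathcal M$ satisfy $\exp F_1(w_0)\cdots\exp F_l(w_0)=1$ in $\tilde K_{w_0}$. Then $e^{F_1}\cdots e^{F_l}=e^B$ near $w_0$, for some $B\in\mathcal M$ with $B(w_0)=0$.*

**Proof.** The matrix product is the identity at $w_0$. So it has an analytic logarithm $B$ with $B(w_0)=0$, and we must show that $B\in\mathcal M$.

Fix $j\ge1$. Let $\mathfrak k^{(j)}$ be the image of $\mathcal M$ in the matrices over $\mathcal O/\mathfrak m^j$. This is a finite-dimensional real Lie algebra. Evaluation at $w_0$ maps it onto $\mathfrak k_{w_0}$. The kernel $\mathfrak n^{(j)}$ consists of matrices with entries in $\mathfrak m/\mathfrak m^j$, so it is nilpotent.

Let $\tilde K^{(j)}$ be the simply connected group of $\mathfrak k^{(j)}$. By (F1), the kernel of $\tilde K^{(j)}\to\tilde K_{w_0}$ is connected. Being connected and nilpotent, it equals $\exp\mathfrak n^{(j)}$.

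By hypothesis, the product of the exponentials of the $F_i$ in $\tilde K^{(j)}$ lies in this kernel. It therefore equals $\exp B_j$ for some $B_j\in\mathfrak n^{(j)}$. Mapping to $GL_D(\mathcal O/\mathfrak m^j)$ gives $e^B\equiv e^{B_j}$ modulo $\mathfrak m^j$. The logarithm series terminates modulo $\mathfrak m^j$, so $B\equiv B_j$.

Thus $B$ lies in $\mathcal M$ modulo $\mathfrak m^j$ for every $j$, and (F2) gives $B\in\mathcal M$. ∎

**Proof of Theorem 3.2.** Write $w_0$ for the given pair and put $O=\{g\in\tilde K_{w_0}:gx\in\Omega\}$. For later use we prove slightly more.

> $(\ast)$ Let $F\in\mathcal M$ satisfy $e^{F(w)}=1$ for all $w$ near $w_0$. If $\tilde k_{w_0}\exp F(w_0)$ is joined to the identity in $O$, then $(w_0,x)$ is stable.

The theorem is the case $F=0$.

Since $O$ is open, the joining path can be taken to consist of finitely many exponential arcs. That is,
$$\tilde k_{w_0}\exp F(w_0)=\exp\zeta_l\cdots\exp\zeta_1,\qquad e^{t\zeta_i}e^{\zeta_{i-1}}\cdots e^{\zeta_1}x\in\Omega\quad(0\le t\le1).$$
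Write $\zeta_i=Z_{w_0}a_i$, and apply Lemma 6.2 to $e^{-\eta}e^\xi e^Fe^{-Z_wa_1}\cdots e^{-Z_wa_l}$. For $w$ near $w_0$ we obtain
$$k_w=e^{Z_wb(w)}e^{Z_wa_l}\cdots e^{Z_wa_1},\tag{6.4}$$
where $b(w)$ is bounded and $Z_wb(w)\to0$ as $w\to w_0$.

By continuity, there are a neighbourhood $U$ of $x$ and a compact set $\Omega'\subseteq\Omega$ such that the arcs in (6.4) keep $U$ inside $\Omega'$, for all $w$ in a compact neighbourhood $W$ of $w_0$. Choose $\varepsilon$ so that, for $w\in W$, every product of at most $m_0$ $w$-steps with times at most $\varepsilon$ maps $\Omega'$ into $\Omega$.

Take $c$ from Lemma 6.1. Split each factor of (6.4) into equal parts whose coefficient vectors have norm at most $c$. The number of parts is bounded over $W$. Replacing each part by its $m_0$ steps gives the required walk. ∎

**Proof of Theorem 3.3.**

(a) The stabiliser of $x_0$ is a closed subgroup. So for all small enough $\zeta\in\mathfrak g$, the equality $e^\zeta x_0=x_0$ implies $e^{t\zeta}x_0=x_0$ for all $t$.

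Let $\Xi$ be a ball about $0$ so small that, for $\xi,\eta\in2\Xi$, the Baker–Campbell–Hausdorff series of $(-\eta,\xi)$ converges to such a $\zeta$. For $w\in\Xi^2$ we have $\zeta\in\mathfrak k_w$. Moreover $\tilde k_w=\exp\zeta$, by analytic continuation along $tw$ from small $t$. By Theorem 3.2, $(w,x_0)$ is stable whenever $w\in\Xi^2$ and $k_wx_0=x_0$.

As $\Omega_0$ shrinks to $x_0$, the compact sets $\{(w,x):w\in\Xi^2,\ x,k_wx\in\Omega_0\}$ decrease to this set of stable pairs. Stability is an open condition, so Proposition 3.1 applies for small enough $\Omega_0$.

(b) If $w=(\xi,\xi)$, then $\tilde k_w=1$, so $(w,x)$ is stable for all $x\in\Omega$. By openness and compactness, $\Xi$ is a finite union of compact sets $\Xi_i$ such that every element of $\Xi_i^2\times\Omega_0$ is stable. Apply Proposition 3.1 to each $\Xi_i$. The reach for $\Xi$ is the union of the reaches for the $\Xi_i$, so summing the bounds gives the result. ∎

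### 6.2 Proofs in Section 4.1

**Lemma 6.3.** *Let $w=(\xi,\eta)\in\mathfrak e(d)^2$ with $\|A_\xi\|,\|A_\eta\|\le\rho<\rho'<\pi$. There is $\zeta\in\mathfrak k_w$ with $\|A_\zeta\|\le\rho'$ and $\tilde k_w=\exp(2\zeta)$. For all $x\in\mathbb R^d$ and $0\le t\le1$,*
$$|e^{2t\zeta}x|\le\frac{\max(|x|,|k_wx|)}{\cos(\rho'/2)}.\tag{6.5}$$

**Proof.** Let $\mathfrak l\subseteq\mathfrak{so}(d)$ consist of the linear parts of $\mathfrak k_w$, and let $\mathfrak n$ consist of its pure translations. Let $\tilde L$ be the simply connected group of $\mathfrak l$, and let $\bar k\in\tilde L$ be the image of $\tilde k_w$.

*Step 1: the linear part.* Choose an integer $j$ with $(2d)^{1/(2j)}\rho\le\rho'$, and put $\Psi(A)=\mathrm{tr}\,(A^\top A)^j$. This power of a Schatten norm is smooth, strictly convex and invariant under orthogonal conjugation. Minimise $\Psi(A_1)+\Psi(A_2)$ over the closed set
$$\{(A_1,A_2)\in\mathfrak l^2:\exp A_1\exp A_2=\bar k\}.$$
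A minimiser exists because $\Psi$ is coercive. Comparison with $(-A_\eta,A_\xi)$ gives $\|A_i\|^{2j}\le2d\rho^{2j}$, so $\|A_i\|\le\rho'$.

The eigenvalues of $\mathrm{ad}\,A_i$ then have modulus less than $2\pi$, so $\exp$ is a local diffeomorphism at $A_i$. For $v\in\mathfrak l$ we can therefore vary the minimiser by
$$\exp A_1(t)=\exp A_1\exp(tv),\qquad\exp A_2(t)=\exp(-tv)\exp A_2.$$
The formula for the derivative of $\exp$ gives $\dot A_1(0)\in v+[A_1,\mathfrak l]$ and $\dot A_2(0)\in-v+[A_2,\mathfrak l]$.

By conjugation invariance, $d\Psi_A$ vanishes on $[A,\mathfrak l]$. Minimality thus gives $d\Psi_{A_1}(v)=d\Psi_{A_2}(v)$. Taking $v=A_1-A_2$, strict convexity forces $A_1=A_2=:A$. Hence $\bar k=\exp(2A)$.

*Step 2: the translation part.* Choose $\zeta_0\in\mathfrak k_w$ with linear part $A$. By (F1), $\tilde k_w=\exp(v)\exp(2\zeta_0)$ for some $v\in\mathfrak n$. For $v'\in\mathfrak n$ we have
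$$\exp(2\zeta_0+v')=\exp(S_1v')\exp(2\zeta_0),\qquad\text{where }S_t=\int_0^te^{2uA}\,du.$$
The operator $S_1$ preserves $\mathfrak n$, and it is invertible because $\|A\|<\pi$. So $\zeta=\zeta_0+\frac12S_1^{-1}v$ satisfies $\tilde k_w=\exp(2\zeta)$.

*Step 3: the arc.* We have
$$e^{2t\zeta}x-x=2S_t(Ax+b_\zeta).\tag{6.6}$$
Hence $e^{2t\zeta}x=(I-P_t)x+P_tk_wx$, where $P_t=S_tS_1^{-1}$.

The operators $P_t$ and $I-P_t$ are normal. At an eigenvalue $\pm i\theta$ of $A$, their eigenvalues have moduli $\sin(t\theta)/\sin\theta$ and $\sin((1-t)\theta)/\sin\theta$. Both are non-decreasing in $\theta\in[0,\pi)$, because $u\cot u$ decreases on $(0,\pi)$. Therefore
$$\|P_t\|+\|I-P_t\|\le\frac{\sin(t\rho')+\sin((1-t)\rho')}{\sin\rho'}=\frac{\cos((t-\frac12)\rho')}{\cos(\rho'/2)},$$
which gives (6.5). ∎

**Proof of Theorem 4.1(a).** Choose $\rho'\in(\rho,\pi)$ with $s<r\cos(\rho'/2)$. Let $w\in\Xi^2$ and $x,k_wx\in\Omega_0$.

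Apply Lemma 6.3 to the image of $w$ in $\mathfrak e(d)^2$, and lift the resulting element to $\zeta\in\mathfrak k_w$. By (F1), $\tilde k_w=\exp(2\zeta)g_0$, where $g_0$ lies in a connected subgroup that acts trivially on $\mathbb R^d$.

Join the identity to $g_0$ within this subgroup, and continue along $\exp(2t\zeta)g_0$. By (6.5), this path keeps $x$ in $\Omega$. Theorem 3.2 and Proposition 3.1 complete the proof. ∎

**Proof of Theorem 4.1(b).** We show that $(w_0,x)$ is stable whenever $x,k_{w_0}x\in\Omega$. Write $w_0=(\xi_0,\eta_0)$, and drop the subscript on $\mathfrak k_{w_0}$ and $\tilde K_{w_0}$. One of the following holds:

1. the orbit $\tilde Kx$ is an affine subspace or a two-dimensional sphere;
2. $\dim\mathfrak k=1$;
3. $d=3$, the algebra $\mathfrak k$ is spanned by the unit rotation $R$ about a line and the unit translation $v_0$ along it, and the orbit is a cylinder.

To see this for $d=3$, take $\mathfrak l$ and $\mathfrak n$ as in Lemma 6.3, and note that $\mathfrak n$ is $\mathfrak l$-invariant.

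- If $\mathfrak l=0$, the orbits are affine.
- If $\mathfrak l=\mathfrak{so}(3)$, then either $\mathfrak n=\mathbb R^3$, or $\tilde K$ is compact and fixes a point. Both give case 1.
- Otherwise $\dim\mathfrak l=1$. If $\mathfrak n=0$ we are in case 2. If $\mathfrak n$ contains the plane of rotation we are in case 1. If $\mathfrak n$ is the axis direction we are in case 3, or in case 1 when $x$ lies on the axis.

For $d\le2$ the same reasoning gives only cases 1 and 2.

*Case 1.* The orbit is simply connected, so the stabiliser of $x$ in $\tilde K$ is connected. The orbit also meets the ball $\Omega$ in a connected set. Thus $\{g\in\tilde K:gx\in\Omega\}$ is a fibre bundle with connected base and connected fibre, and Theorem 3.2 applies.

*Case 2.* Either $\eta_0=\lambda\xi_0$ or $\xi_0=\lambda\eta_0$, with $|\lambda|\le1$. In these two situations write, respectively,
$$k_w=(e^{-\eta}e^{\lambda\xi})\,e^{(1-\lambda)\xi}\qquad\text{or}\qquad k_w=e^{(\lambda-1)\eta}\,(e^{-\lambda\eta}e^\xi).$$
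The unbracketed factor is a single $w$-step, and at $w_0$ it takes $x$ to $k_{w_0}x\in\Omega$.

The bracketed factor is $k_{w'}$, where $w'=(\lambda\xi,\eta)$ or $w'=(\xi,\lambda\eta)$. At $w_0$ the two entries of $w'$ coincide, so by Theorem 3.2 this pair is stable at every point of $\Omega$. Every $w'$-step is a $w$-step, so $(w_0,x)$ is stable.

*Case 3.* The cylinder meets $\Omega$ in a path-connected set. Indeed, one can move parallel to the axis into the plane through the centre of $\Omega$, where a circle meets a disc in a connected set.

Lift a path from $x$ to $k_{w_0}x$ in this intersection to the covering space $\tilde K=\mathbb R^2$. It ends at $\tilde k_{w_0}\exp(2\pi jR)$ for some integer $j$. By $(\ast)$, applied to $jF$, it suffices to find $F\in\mathcal M$ with $F(w_0)=2\pi R$ and $e^F\equiv1$.

A vector field $x\mapsto\omega\times x+b$ exponentiates to the identity if
$$(|\omega|^2,\ \omega\cdot b)=(4\pi^2,0).$$
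On $yR+y'v_0$ the left side is $(y^2,yy')$, whose Jacobian at $(2\pi,0)$ is invertible. Also $\xi_0,\eta_0$ form a basis of the abelian algebra $\mathfrak k$. The analytic implicit function theorem therefore gives a solution $F(w)=\alpha_1(w)\xi+\alpha_2(w)\eta$ with $\alpha_1,\alpha_2\in\mathcal O$. ∎

**Proof of Theorem 4.1(c).** By decreasing $\rho$ we may assume that $0<\rho<\pi$ and $s>r\cos(\rho/2)$. Choose $a>r/2$ and $\lambda>0$ with
$$4a^2\cos^2(\rho/2)+\lambda^2\rho^2<s^2.\tag{6.7}$$
Use coordinates $(z,v,t)\in\mathbb C\times\mathbb R\times\mathbb R$, translated so that $\Omega$ has centre $(a,0,0)$. Any further coordinates play no role.

Since $2a>r$, there is $0<\varepsilon<\min(a,\rho)$ such that every point of $\Omega$ with $\big||z|-a\big|\le\varepsilon$ has $|\arg z|\le\pi-2\varepsilon$.

Let $\chi$ be smooth and supported in $[a-\varepsilon,a+\varepsilon]$, with $\chi(a)=1$. Let $\varphi$ be smooth and $2\pi$-periodic, with $\varphi(\theta)=\theta$ for $|\theta|\le\pi-\varepsilon$. Put $T_0=\rho r/\varepsilon$ and
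$$\Theta_\pm=\pm\frac{\rho t}{T_0}+\varphi\Big(\arg z\mp\frac{\rho t}{T_0}\Big),\qquad f_\pm=c\,\chi(|z|)\sin\Big(\frac{v-\lambda\Theta_\pm}{2\lambda}\Big).$$
Every derivative of $f_\pm$ is bounded, so $f_\pm\in\mathcal F(L,\beta)$ for small $c>0$. The function $f_\pm$ is invariant under the screw flow
$$e^{u\xi_\pm}(z,v,t)=(e^{\pm i\rho u}z,\ v\pm\lambda\rho u,\ t+T_0u).$$
For large $T$ we have $\xi_\pm\in\Xi(\rho,T)$.

On $\Omega$ we have $|\rho t/T_0|<\varepsilon$. So $\Theta_+=\Theta_-=\arg z$ wherever $\chi(|z|)\ne0$, and $f_+=f_-$ on $\Omega$.

By (6.7), the points $x_\pm=(ae^{\pm i(\pi-\rho)},\mp\lambda\rho,0)$ lie in the interior of $\Omega_0$. Both satisfy $e^{\xi_\pm}x_\pm=y$, where $y=(-a,0,T_0)$. Hence $y$ is interior to both reaches. At $y$ we have $\Theta_\pm=\pm\pi$, so $f_\pm(y)=\mp c$. ∎

**Proof of Theorem 4.2.** By scaling, take $T=1$. Enlarging the budget only strengthens (1.2), so it suffices to prove $C\le r^{-N}$ for small $r$, with $\kappa=s/r$ fixed.

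Choose $\kappa_1>\kappa$, $\rho'\in(\rho,\pi)$ and $\kappa_2$ with $\kappa_1/\cos(\rho'/2)<\kappa_2<1$. For $r\le1$ consider the compact set
$$\mathcal P_r=\{(w,x):w\in\Xi^2,\ |x|\le\kappa_1r,\ |k_wx|\le\kappa_1r\}.$$
On $\mathcal P_r$, equation (6.6) shows that the element $2\zeta$ of Lemma 6.3 has norm less than some $C_1$ independent of $r$.

Apply (6.4) with the single arc $\exp(2t\zeta)$ at each point of $\mathcal P_r$, and take a finite subcover. This gives $\Lambda<\infty$ such that every $(w,x)\in\mathcal P_r$ has vectors $a,b\in\mathbb R^q$ with
$$k_w=e^{Z_wb}e^{Z_wa},\qquad|a|,|b|\le\Lambda,\qquad\|Z_wa\|,\|Z_wb\|\le C_1,$$
$$|e^{tZ_wa}x|\le\kappa_2r,\qquad|e^{tZ_wb}e^{Z_wa}x|\le\kappa_2r\qquad(0\le t\le1).$$
Let $\Lambda(r)$ be the infimum of such $\Lambda$. Let $c(\varepsilon)>0$ be the supremum of the constants $c\le1$ that work in Lemma 6.1 for $W=\Xi^2$.

Both functions are first-order definable from polynomials and the matrix exponential on a fixed bounded set. Here we use that $m_0$ does not depend on $\varepsilon$. By (F3), $\Lambda(r)$ and $1/c(\varepsilon)$ grow at most polynomially in $1/r$ and $1/\varepsilon$.

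Take $\varepsilon$ to be a small fixed multiple of $r$, so that up to $m_0$ steps with times at most $\varepsilon$ move points of $\Omega$ by less than $(1-\kappa_2)r/2$. Take cells of diameter at most $r\min\{\kappa_1-\kappa,(1-\kappa_2)/2\}$.

If $w=(\xi,\eta)\in\Xi_Q^2$ and $y\in Q$, then $(w,e^{-\xi}y)\in\mathcal P_r$. Subdivide the two arcs as in the proof of Theorem 3.2. Since all the maps are isometries, this gives (6.1) with $m\le C(1+\Lambda(r))/c(\varepsilon)$.

Finally, $\mathcal Y$ lies in the ball of radius $2$, so we may take $J\le Cr^{-d}$. Since $M=1$, the constant in (6.2) is $J(2m+1)$, which is at most polynomial in $1/r$. ∎

### 6.3 Proofs in Section 4.2

We first need an adaptive estimator on the window. Its rate is of the form studied by Christie and Aston (2024). We give a proof because our design need not have full support and we want a constant that is uniform in the group.

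**Lemma 6.4.** *For $1\le\ell\le d$, let $\mathcal F_\ell$ consist of those $f\in\mathcal F(L,\beta)$ that are invariant under some closed $G\le E(d)$ with $d-d^G=\ell$. For $\varepsilon\le1$, this class has a uniform $\varepsilon$-net on $\Omega$ of log-cardinality at most $C\varepsilon^{-\ell/\beta}$.*

**Proof.** Given $G$, choose $x_*\in\Omega$ on a principal orbit. Let $\iota$ be an isometry from $\mathbb R^\ell$ onto the affine normal space of that orbit at $x_*$, with $\iota(0)=x_*$.

For $x\in\Omega$, let $g\in G$ minimise $|gx-x_*|$. Then $x_*$ is a nearest point of $Gx_*$ to $gx$, so
$$gx=\iota(y)\text{ for some }|y|\le2r,\qquad\text{and}\qquad|g(0)|\le4r.\tag{6.8}$$

We next encode the group. The metric $\Delta(g,g')=\sup_{x\in\Omega}|gx-g'x|$ is left invariant. Right multiplication by $g''$ distorts it by a factor of at most $C(1+|g''(0)|)$.

Fix a small $h>0$, and write $\Sigma_j=\{g_1^{e_1}\cdots g_j^{e_j}:e_i\in\{0,1\}\}$, with $\Sigma_0=\{1\}$. For as long as possible, choose $g_{j+1}\in G$ with
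$$|g_{j+1}(0)|\le4r,\qquad\Delta(g_{j+1},\Sigma_j^{-1}\Sigma_j)>h.$$
By considering the last index at which two exponent strings differ, we see that the $2^j$ products in $\Sigma_j$ are $h/(Cj)$-separated. They lie in a ball of radius $Cj$ in the space of affine maps. Hence $2^j\le(Cj^2/h)^{d^2+d}$, and the process stops at some $j\le C\log(1/h)$.

Round $g_1,\dots,g_j$ and $\iota$ to fixed nets of isometries of mesh $h^2$. There are at most $\exp(C\log^2(1/h))$ possible outcomes over all $G$. Each word $\gamma\in\Sigma_j^{-1}\Sigma_j$ is within $Cj^2h^2\le h$ of its rounded version $\gamma'$. Likewise $\iota$ is within $h$ of its rounded version $\iota'$ on the disc $\{|y|\le2r\}$.

Fix an $h$-net of this disc. By (6.8), every $x\in\Omega$ has a word $\gamma'$ and a net point $y$ with $|\gamma'x-\iota'(y)|\le4h$. Let $\psi(x)$ be the first such $y$. The measurable map $\psi$ depends only on the rounded data. Since $|\gamma x-\iota(\psi(x))|\le6h$ and $f(\gamma x)=f(x)$,
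$$|f(x)-(f\circ\iota)(\psi(x))|\le Ch^{\min(\beta,1)}.$$

Choose $h$ so that this is at most $\varepsilon/2$, and approximate $f\circ\iota$ to within $\varepsilon/2$ using (F4). The resulting net has log-cardinality at most $C\varepsilon^{-\ell/\beta}+C\log^2(2/\varepsilon)$, which is at most $C\varepsilon^{-\ell/\beta}$. ∎

**Proof of Theorem 4.3.** Put $\varepsilon_\ell=n^{-\beta/(2\beta+\ell)}$. Let $\mathcal N_\ell$ be the $\varepsilon_\ell$-net from Lemma 6.4, truncated at $\pm L$, so that $\log|\mathcal N_\ell|\le Cn\varepsilon_\ell^2$. On the disjoint union of these nets put $\mathrm{pen}(u)=\log(d|\mathcal N_\ell|)$ for $u\in\mathcal N_\ell$.

Let $\lambda=1/(4\sigma^2+4L^2)$ and
$$W_i(u)=\mathbf 1_{X_i\in\Omega}\big\{(Y_i-u(X_i))^2-(Y_i-f(X_i))^2\big\},\qquad\mathcal L(u)=\int_\Omega(u-f)^2\,d\mu.$$
Let $\hat u$ minimise $\lambda\sum_iW_i(u)+\mathrm{pen}(u)$. The minimiser can be computed without knowing $f$.

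By the sub-Gaussian bound, and since $e^{-t}\le1-t/2$ on $[0,1]$,
$$\mathbb Ee^{-\lambda W_i(u)}\le\mathbb E\exp\big(-\tfrac\lambda2\mathbf 1_{X_i\in\Omega}(u-f)^2(X_i)\big)\le e^{-\lambda\mathcal L(u)/4}.$$
Summing over $u$ and using $\sum_ue^{-\mathrm{pen}(u)}\le1$ gives
$$\mathbb E\exp\Big(\tfrac{\lambda n}4\mathcal L(\hat u)-\lambda\sum_iW_i(\hat u)-\mathrm{pen}(\hat u)\Big)\le1.$$
Jensen's inequality and the definition of $\hat u$ now give, for $f\in\mathcal F_\ell$,
$$\mathbb E\mathcal L(\hat u)\le4\min_u\Big\{\mathcal L(u)+\frac{\mathrm{pen}(u)}{\lambda n}\Big\}\le C\varepsilon_\ell^2.$$

A non-constant $f$ has $\ell=d-d^{G_{\max}(f)}\ge1$. Put $\hat f_n=\mathrm{Ext}\,\hat u$, with $p=2$. This is measurable because $\hat u$ takes finitely many values. Theorem 4.1 and the lower bound on $\mu$ give the stated upper bound.

For the lower bound, note that $\Omega_0\subseteq\mathcal R(f)$ because $0\in\Xi$. Apply (F5) at a principal point in the interior of $\Omega_0$.

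Every $\phi\in C^\beta(\mathbb R^\ell)$ supported in a fixed small subdisc of $B$ extends to a $G$-invariant function $f_\phi$. Since $G$ acts isometrically, $\|f_\phi\|_{C^\beta}\le C\|\phi\|_{C^\beta}$. By the product structure of the tubular neighbourhood, the $L^2$ norms of $f_\phi$ on $\Omega_0$ and on $\Omega$ are both comparable to $\|\phi\|_{L^2(B)}$.

The loss on $\Omega_0$ and the Kullback–Leibler divergences are therefore comparable to those of $\ell$-dimensional regression. The usual construction with disjoint bumps (Tsybakov, 2009, Section 2.6) gives the lower bound $c\,n^{-2\beta/(2\beta+\ell)}$, where $c>0$ may depend on $G$. ∎
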